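# The Cost of Filter-Kruskal on Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what *Filter-Kruskal* costs on a given connected graph with $n$ nodes, $m$ edges and distinct weights. Let the *gap* of a non-tree edge be the number of ranks from the heaviest edge on its tree path up to the edge itself. Let tree edges have gap one, and put $\Gamma=\sum_e\ln(m/\mathrm{gap}(e))$. With uniformly random pivots and base cases of constant size, the algorithm makes $2\Gamma+\mathcal O(m)$ comparisons in expectation.

This is close to optimal on every instance among algorithms that see the weights only through comparisons, see the graph only through yes/no questions, and receive the edges in random order. In this model, listing the minimum spanning tree by weight takes $\Gamma/\ln 2+\mathcal O(m+\sqrt{m\Gamma})$ queries, and a multi-pivot variant attains this bound. If the tree need not be sorted, a variant that also filters bridges is optimal on every instance up to a constant factor and an additive $\mathcal O(m)$.

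## 1 Introduction

Kruskal's algorithm [12] finds a minimum spanning tree (MST) by sorting the edges and keeping each one that closes no cycle. Much of the sorting is often spent on edges that are then rejected. *Filter-Kruskal*, due to Osipov, Sanders, and Singler [13], interleaves the scan with quicksort. Once the edges up to the pivot have been handled, it discards the heavier edges whose endpoints are already connected and recurses on the rest.

The analysis in [13] assumes random edge weights and gives expected time $\mathcal O(m+n\log n\log\frac mn)$. The same bound was later shown for *Filter-Borůvka* [14]. Yet the experiments in [13] show *Filter-Kruskal* doing well on geometric and image segmentation instances, which lie outside this model, and losing to Kruskal's algorithm on certain constructed instances. This suggests two questions. What does *Filter-Kruskal* cost on one given weighted graph? Could another method with the same tools do better on that graph?

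Both answers depend on how far each edge is, in the sorted order, from the edge that keeps it out of the tree. Identify the edges with their ranks $1,\dots,m$. For an edge $e$ outside the MST $T$, let $\rho(e)$ be the heaviest edge on the tree path between its endpoints. Put

$$\Gamma=(n-1)\ln m+\sum_{e\notin T}\ln\frac{m}{e-\rho(e)+1}.$$

In Section 3 we prove that, with uniformly random pivots, the expected number of comparisons lies between $2\Gamma-10m$ and $2\Gamma+6m$. If discarded edges remained candidates for pivots, a formula of this shape would follow from the usual quicksort calculation. The difficulty is that they do not, so each filtering step changes the distribution of all later pivots.

The formula gives a sharp worst-case bound and a sharp smoothed bound. For independent weights in $[0,1]$ with densities at most $\varphi$, there are at most $2n\ln n+2m\ln\varphi+\mathcal O(m)$ expected comparisons. For base cases of constant size, the case $\varphi=1$ removes the factor $\log\frac mn$ from the bound of [13].

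In Section 4 we show that $\Gamma$ is also a lower bound. *Filter-Kruskal* uses two kinds of queries, comparisons and connectivity tests, and it lists the tree in sorted order. We allow a competitor comparisons and *arbitrary* yes/no questions about the unweighted graph, and we present the edges in random order. To produce the same output, it needs $\Gamma/\ln2-\mathcal O(m)$ queries, even if it is tailored to the instance. So *Filter-Kruskal* is within a factor $3\ln 2<2.08$ of optimal, up to $\mathcal O(m)$. A variant with $2^j-1$ pivots at depth $j$ attains the optimal leading constant. For unsorted output we obtain upper and lower bounds that match up to a constant factor and $\mathcal O(m)$, using a variant that filters both loops and bridges.

**More Related Work.** The lower bound does not apply to algorithms that read the endpoints of an edge at unit cost. These can find an MST in linear expected time [10]. See [18] for the recent deterministic linear bound of Khanna, Putterman, and Song, and for worst-case comparison counts when the graph is known. The model here is that of greedy algorithms that reach the graph through an oracle.

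The closest precedent for our results is due to Afshani, Barbay, and Chan [1]. They introduced instance optimality in the random-order setting and proved it for the prune-and-recurse algorithms of Kirkpatrick and Seidel for maxima and convex hulls. Our upper bound is modeled on the entropy bound of Sedgewick and Bentley for quicksort with equal keys (see [17]). Its potential function is Körner's graph entropy [11], which has been used for sorting problems on partial orders and intervals [4, 8, 9]. The edges $\rho(e)$ are those computed in sensitivity analysis [16].

The variants combine known ingredients: samplesort [6], recursion on light and heavy minors [3], and the removal of edges whose status is already decided [5, 13]. The bounded density model, and the way we bound gaps in it, follow [2].

## 2 Preliminaries

Let $G=(V,E)$ be connected and loopless, with $n\ge2$ nodes and $m$ edges of distinct weights. Parallel edges are allowed. We identify $E$ with $\{1,\dots,m\}$ in order of weight and write $T$ for the MST. We use $\ln^+x=\max(0,\ln x)$, and terms such as $l\ln(s/l)$ are zero for $l=0$.

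The *rival* $\rho(e)$ of an edge $e$ is the smallest $x$ such that the endpoints of $e$ are connected by edges other than $e$ of rank at most $x$. For a bridge, $\rho(e)=\infty$. By the cycle and cut properties, $e\in T$ if and only if $\rho(e)>e$. For $e\notin T$, the rival is the heaviest edge on the tree path of $e$. For a non-bridge $e\in T$, it is the lightest non-tree edge whose tree path contains $e$.

Let $J_e$ be the interval of ranks between $e$ and $\rho(e)$, both included, and let $J_e=\{1,\dots,m\}$ for a bridge. Put $I_e=J_e$ for $e\notin T$ and $I_e=\{e\}$ for $e\in T$. Thus $e$ is always the upper end of $I_e$. Define

$$\Gamma_N=\sum_{e\notin T}\ln\frac m{|J_e|},\qquad \Gamma_T=\sum_{e\in T}\ln\frac m{|J_e|},\qquad \Gamma^*=\Gamma_N+\Gamma_T,$$

$$\Gamma=\sum_{e\in E}\ln\frac m{|I_e|}=\Gamma_N+(n-1)\ln m .$$

For example, a tree has $\Gamma=m\ln m$, while two nodes joined by $m$ edges have $\Gamma\le m$.

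We need the following form of the one-sided Hardy–Littlewood maximal inequality [7].

**LEMMA 2.1.** *Let $\nu$ be a measure of total mass at most $m$ on $\{1,\dots,m\}$, and let $A\subseteq E$. For $e\in A$, let $K_e$ be an interval of ranks. Suppose that $e$ is the upper end of $K_e$ for all $e\in A$, or the lower end for all $e\in A$. Then*

$$\prod_{e\in A}\nu(K_e)\le\exp(m)\prod_{e\in A}|K_e| .$$

*Proof.* By symmetry, consider upper ends. Let $A_\lambda=\{e\in A:\nu(K_e)>\lambda|K_e|\}$. Repeatedly select the largest element $e$ of $A_\lambda$ not covered by an interval selected earlier, and select $K_e$. The selected intervals are disjoint and cover $A_\lambda$. Hence $|A_\lambda|\le m/\lambda$, and

$$\sum_{e\in A}\ln^+\frac{\nu(K_e)}{|K_e|}=\int_1^\infty|A_\lambda|\,\frac{d\lambda}\lambda\le m.\qquad\square$$

## 3 The Algorithm

Figure 1 shows the algorithm. We set the pivot aside, as in ordinary quicksort, and recurse all the way down. Switching to Kruskal's algorithm on calls with at most $\tau\ge2$ edges changes the expected number of comparisons by $\mathcal O(m\log\tau)$. Indeed, the two versions agree until they reach such calls, and these calls are disjoint. Our results therefore cover constant thresholds. They do not cover the thresholds of order $n$ that [13] also permits.

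```
Procedure filterKruskal(S)          // the forest is global, initially empty
  if S is empty then return
  pick p in S uniformly at random and compare it with the rest of S
  L := edges of S lighter than p
  filterKruskal(L)
  if the forest does not connect the endpoints of p then add p to it
  R := edges of S heavier than p whose endpoints the forest does not connect
  filterKruskal(R)
```

*Figure 1: Filter-Kruskal. The initial call has $S=E$.*

A *test* asks whether the endpoints of an edge are connected by a given set of edges. A *query* is a comparison or a test.

### 3.1 Analysis for Arbitrary Edge Weights

Only nonempty calls are counted. For a call on $S$, let $F=S\setminus(L\cup R)$ be the set of edges that *retire* there, including the pivot. Write $s,l,r,f$ for the sizes of $S,L,R,F$, and put $k=r+f=s-l$. Let $C$ be the total number of comparisons, which is the sum of $s-1$ over all calls. There are at most $m$ calls.

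We first translate the algorithm into a process on the intervals $I_e$.

**LEMMA 3.1.** *In every call, $L$ consists of the $e\in S$ with $I_e$ below $p$, $R$ of those with $I_e$ above $p$, and $F$ of those with $p\in I_e$. The expected total number of tests is $\mathbb E[C]/2+\mathcal O(m)$.*

*Proof.* Pivots are offered to the forest in increasing order. A discarded edge closes a cycle with lighter edges. So the run is Kruskal's algorithm with some non-tree edges skipped. After $p$ has been offered, the forest has the same components as the edges of rank at most $p$. An edge $e>p$ is therefore discarded exactly if $\rho(e)\le p$, that is, if $p\in I_e$. This proves the first claim. A call makes $k$ tests, and $\mathbb E[k]=(s-1)/2+1$. $\square$

The leading constant will come from the quantity $h=l\ln(s/l)+k\ln(s/k)$.

**LEMMA 3.2.** *For a fixed set $S$, we have $(s-1)/2\le\mathbb E[h]\le s/2$.*

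*Proof.* Since $l$ is uniform on $\{0,\dots,s-1\}$, we have $\mathbb E[h]=\frac2s\sum_{i=1}^s i\ln(s/i)$. The function $u\ln(1/u)$ is concave, vanishes at $0$ and $1$, and has integral $1/4$ over $[0,1]$. The trapezoid rule gives the upper bound. For the lower bound, $\ln(s/i)\ge\sum_{i<j\le s}1/j$ yields

$$\sum_{i=1}^s i\ln\frac si\ge\sum_{j=2}^s\frac{j-1}2=\frac{s(s-1)}4.\qquad\square$$

For $S\subseteq E$ define

$$W(S)=\min_q\sum_{e\in S}\ln\frac1{q(I_e)},$$

where $q$ ranges over probability distributions on $\{1,\dots,m\}$. The minimum exists by compactness, and the uniform distribution shows $W(E)\le\Gamma$. The next lemma says that an optimal $q$ gives intervals large mass only if many edges are about to retire.

**LEMMA 3.3.** *Let $q$ be optimal for a nonempty set $S$. Then a call on $S$ satisfies $\sum_{e\in S}q(I_e)\le2\,\mathbb E[f]$.*

*Proof.* Let $D(x)=\sum_{e\in S:\,x\in I_e}1/q(I_e)$. The derivative of the objective along $(1-t)q+t\delta_x$ at $t=0$ is $s-D(x)$, so $D(x)\le s$ for all $x$. Also $\sum_xq(x)D(x)=s$. Hence $D(x)=s$ whenever $q(x)>0$. For $e\in S$ it follows that

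$$s\,q(I_e)=\sum_{x\in I_e}q(x)D(x)=\sum_{e'\in S}\frac{q(I_e\cap I_{e'})}{q(I_{e'})}\le|\{e'\in S:I_e\cap I_{e'}\ne\emptyset\}| .$$

If $I_e$ and $I_{e'}$ meet and $e'\le e$, then $e'\in I_e$. So the number of ordered pairs of meeting intervals is at most twice the number of pairs $(e,p)\in S^2$ with $p\in I_e$. By Lemma 3.1, the latter number is $s\,\mathbb E[f]$. $\square$

**THEOREM 3.1.** *For every connected graph with distinct edge weights, the algorithm of Figure 1 satisfies*

$$2\Gamma-10m\le\mathbb E[C]\le2\Gamma+6m .$$

*It makes $3\Gamma+\mathcal O(m)$ expected queries and runs in expected time $\Theta(m+\Gamma)$.*

*Proof. Upper bound.* We show by induction on $s$ that a call on $S$, together with its descendants, makes at most $2W(S)+6s$ expected comparisons. Put $\Delta=W(S)-W(L)-W(R)$. The induction step follows from

$$\mathbb E[\Delta]\ge\frac{s-1}2-3\,\mathbb E[f].\tag{1}$$

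Let $q$ be optimal for $S$, and put $\mu_e=s\,q(I_e)$. Let $q_L$ and $q_R$ be the masses of the ranks below and above $p$. Conditioning $q$ on these two ranges gives candidate distributions for $W(L)$ and $W(R)$. By Lemma 3.1,

$$\Delta\ge l\ln\frac1{q_L}+r\ln\frac1{q_R}+\sum_{e\in F}\ln\frac s{\mu_e}.$$

Write $\psi(x)=x\ln x$. Since $q_L+q_R\le1$, Gibbs' inequality bounds the first two terms from below by $\psi(l+r)-\psi(l)-\psi(r)$. Convexity gives $\psi(l+r)\ge\psi(s)-f(1+\ln s)$. Moreover, $\psi(r)\le r\ln k=\psi(k)-f\ln k$. As $h=\psi(s)-\psi(l)-\psi(k)$, we obtain

$$\Delta\ge h-f-\sum_{e\in F}\ln\frac{\mu_e}k .$$

When $p$ runs through $S$, the number $k$ takes each value in $\{1,\dots,s\}$ once. Also $\sum_{i\ge1}\ln^+(\mu/i)\le\int_0^\mu\ln(\mu/t)\,dt=\mu$. Therefore

$$\mathbb E\Big[\sum_{e\in F}\ln\frac{\mu_e}k\Big]\le\frac1s\sum_{e\in S}\mu_e=\sum_{e\in S}q(I_e)\le2\,\mathbb E[f]$$

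by Lemma 3.3. Together with Lemma 3.2, this proves (1).

*Lower bound.* Let $s_e$ be the size of the call in which $e$ retires. Telescoping along the calls that contain each edge gives

$$\sum_e\ln\frac m{s_e}=\sum_{\text{calls}}\Big(l\ln\frac sl+r\ln\frac sr\Big)\le\sum_{\text{calls}}(h+f).$$

The inequality uses $r\ln(k/r)\le f$. The values $f$ sum to $m$, and the values $s$ sum to at most $C+m$. So Lemma 3.2 yields

$$\mathbb E\Big[\sum_e\ln\frac m{s_e}\Big]\le\frac{\mathbb E[C]}2+\frac{3m}2.\tag{2}$$

It remains to show that $e$ rarely retires in a call much larger than $|I_e|$. Say that a call is *balanced* if at most $3s/4$ of its edges lie on either side of the pivot. Given the past, a call is balanced with probability at least $1/2$. If it contains $e$, then it retires $e$ with probability at most $|I_e|/s$.

Fix $\lambda\ge1$, and let the following sums range over the calls that contain $e$ and have $s\ge\lambda|I_e|$. Then

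$$\mathbb P\big[s_e\ge\lambda|I_e|\big]\le\mathbb E\Big[\sum\frac{|I_e|}s\Big]\le2\,\mathbb E\Big[\sum_{\text{balanced}}\frac{|I_e|}s\Big]\le\frac8\lambda ,$$

because the sizes of successive balanced calls containing $e$ shrink by a factor of at least $4/3$. Consequently,

$$\mathbb E\Big[\ln^+\frac{s_e}{|I_e|}\Big]\le\int_0^\infty\min(1,8\exp(-u))\,du=1+\ln8 .$$

The left side of (2) is thus at least $\Gamma-(1+\ln8)m$. This gives $\mathbb E[C]\ge2\Gamma-10m$.

The number of queries follows from Lemma 3.1. With union by rank and path compression, $M$ finds and $n-1$ unions take time $\mathcal O(M+n\log^*n)$ [15]. All other work is $\mathcal O(m+C)$. Since $\Gamma\ge(n-1)\ln(n-1)$ and $C\ge m-1$, the time bound follows. $\square$

### 3.2 Worst-Case and Smoothed Edge Weights

To analyze a model of weights, it now suffices to estimate $\Gamma$.

**COROLLARY 3.1.** *Let $G$ be a connected graph.*

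*(a) For all distinct weights, $2n\ln n-\mathcal O(m)\le\mathbb E[C]\le2m\ln n+\mathcal O(m)$.*

*(b) If the weights are independent, lie in $[0,1]$, and have densities at most $\varphi$, then $\mathbb E[C]\le2n\ln n+2m\ln\varphi+\mathcal O(m)$. In particular, randomly permuted weights give $\mathbb E[C]=2n\ln n+\mathcal O(m)$.*

*On complete graphs, the upper bound in (a) is attained up to $\mathcal O(m)$, and so is the one in (b) for every integer $\varphi\le n$.*

*Proof.* The lower bound in (a) follows from $\Gamma\ge(n-1)\ln(n-1)$. For the upper bound, apply Lemma 2.1 to the intervals $I_e$, with mass $m/(n-1)$ on each tree edge. Every $I_e$ contains a tree edge, so $\Gamma\le m\ln(n-1)+m$.

For (b), let $w(x)$ be the weight of rank $x$. Put $\nu(x)=m(w(x+1)-w(x))$ for $x<m$ and $\nu(m)=0$. Lemma 2.1 gives

$$\Gamma_N\le m+\sum_{e\notin T}\ln\frac1{w(e)-w(\rho(e))}.$$

Fix an edge of the graph and condition on all other weights. This determines the weight of its rival. The edge exceeds that weight by an amount in $(0,t)$ with probability at most $\varphi t$. Its expected contribution to the sum is therefore at most $\int_0^\infty\min(1,\varphi\exp(-u))\,du=1+\ln\varphi$. Finally, $(n-1)\ln m\le n\ln n+m$. Randomly permuted weights have the same order distribution as uniform weights, for which $\varphi=1$.

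For tightness, take the complete graph on $\{1,\dots,n\}$ and cut $[0,1]$ into $\varphi$ equal pieces. For $j<i$, draw the weight of $\{j,i\}$ uniformly from piece number $\lceil\varphi i/n\rceil$. No edge of an earlier piece touches node $i$. So all ranks in $I_e$ belong to the same piece as $e$. A piece holds at most $(2n/\varphi)(n-1)=4m/\varphi$ edges, whence $\Gamma\ge m\ln(\varphi/4)$. Here $n\ln n=\mathcal O(m)$, and $\varphi=n$ settles (a). $\square$

### 3.3 More Pivots

*Filter-Kruskal* loses a constant factor because its splits are uneven and because most of its tests discard nothing. Both losses become lower-order terms if the number of pivots grows with the depth.

In *Multi-Filter-Kruskal*, the root has depth $1$. A call at depth $j$ draws a uniformly random set of $\min(s,2^j-1)$ pivots and sorts them by binary insertion. It distributes the other edges by binary search into the blocks delimited by the pivots. It then goes through blocks and pivots in increasing order. Each block is filtered and passed to a call at depth $j+1$, and each pivot is offered to the forest. This costs at most $j$ comparisons and one test per edge.

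The argument of Lemma 3.1 shows that the tree is found in sorted order. It also shows that the intervals of the edges passed to a child contain no pivot of the parent.

**THEOREM 3.2.** *On every connected graph with distinct weights, Multi-Filter-Kruskal makes at most $\Gamma/\ln2+7\sqrt{m\Gamma}+20m$ queries in expectation.*

*Proof.* Let $U(S)=\bigcup_{e\in S}I_e$, and let $Z_j$ be the sum of $|S|\cdot|U(S)|$ over the calls at depth $j$. Then $Z_1\le m^2$.

Consider a call on $S$ at depth $j$ with $s\ge2^j$. Smaller calls have no children. Fix $x\in U(S)$. At most one child $S'$ has $x\in U(S')$, and its edges lie in the pivot-free stretch of ranks around $x$. In any fixed ordering of $S$, the expected number of edges before the first of $t$ random pivots is $(s-t)/(t+1)$. Scanning upward and downward from $x$, we see that the stretch contains at most $2s/2^j$ edges of $S$ in expectation. Summing over $x$ and over the calls gives $\mathbb E[Z_{j+1}]\le2^{1-j}\,\mathbb E[Z_j]$. Hence

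$$\mathbb E[Z_j]\le m^2\,2^{-(j-1)(j-2)/2}.$$

Let $d_e$ be the depth of the last call containing $e$. Since $\sum_{e:\,d_e=j}|I_e|\le Z_j$, we have

$$\mathbb E\Big[\frac1m\sum_e\frac{|I_e|}m\,2^{(d_e-1)(d_e-2)/2-d_e}\Big]\le\sum_{j\ge1}2^{-j}=1 .$$

Jensen's inequality for $\log_2$ now gives

$$\mathbb E\Big[\sum_e\frac{d_e^2-5d_e}2\Big]\le\frac\Gamma{\ln2}.\tag{3}$$

Let $\delta=\mathbb E[\sum_ed_e]/m$. By (3) and convexity, $\delta^2-5\delta\le2\Gamma/(m\ln2)$, so $\delta\le5+\sqrt{2\Gamma/(m\ln2)}$. Edge $e$ is charged at most $\sum_{j\le d_e}(j+1)=(d_e^2-5d_e)/2+4d_e$ queries. The expected total is thus at most $\Gamma/\ln2+4m\delta$, and $4\sqrt{2/\ln2}<7$. $\square$

### 3.4 Filtering from Both Sides

If the tree need not be sorted, then tree edges can be filtered too. The variant *Filter-Kruskal+* of [13] accepts edges at nodes of degree one. We accept all bridges, in both recursive calls, as shown in Figure 2.

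```
Procedure twoSided(K)               // K is a minor of G
  delete the loops of K; output and contract the bridges of K
  if K has no edges then return
  pick an edge p of K uniformly at random and compare it with the others
  KL := K with p and all heavier edges deleted
  KR := K with p and all lighter edges contracted
  if KL does not connect the endpoints of p then output p
  twoSided(KL); twoSided(KR)
```

*Figure 2: Two-Sided Filter-Kruskal. The initial call has $K=G$.*

A minimum spanning forest of $K$ contains every bridge and no loop. By Kruskal's rule, the rest consists of the forests of $K_L$ and $K_R$ and possibly $p$. So the procedure is correct. Whether an edge is a loop, or a bridge, of a minor is a single test on $G$. If the minors are stored explicitly without isolated nodes, depth-first search performs the nonrecursive work of a call in linear time.

**THEOREM 3.3.** *On every connected graph with distinct weights, Two-Sided Filter-Kruskal finds the MST with $\mathcal O(m+\Gamma^*)$ expected queries and in $\mathcal O(m+\Gamma^*)$ expected time.*

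*Proof.* Give the root the window $(0,m+1)$. The children of a call with window $(a,b)$ get the windows $(a,p)$ and $(p,b)$. Let $G_{a,b}$ be $G$ with the edges of rank at most $a$ contracted and those of rank at least $b$ deleted.

We claim that the graph of a call has the same non-loop cycles as $G_{a,b}$, viewed as edge sets. Deleting loops and contracting bridges does not change these cycles. Deleting a set $X$ leaves the cycles that avoid $X$. Contracting $X$ leaves the minimal nonempty sets $Y\setminus X$, where $Y$ is a cycle. A loop meets no other cycle, so in both cases the new non-loop cycles are determined by the old ones and $X$. The claim follows by induction.

Let $S$ be the set of edges left after the first line of a call, and let $s=|S|$. Every $e\in S$ lies on a non-loop cycle of $G_{a,b}$. If $\rho(e)\le a$, then $e$ would be a loop of $G_{a,b}$. If $\rho(e)\ge b$, it would be a bridge. Hence $J_e$ lies inside the window. With $Q=b-a-1$, the potential

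$$\Psi=\sum_{e\in S}\Big(1+\log_2\frac Q{|J_e|}\Big)$$

therefore has all its terms at least one.

Let $l$ and $r$ be the numbers of edges left in the two children after their first lines. One child window contains at most $Q/2$ ranks. So the potentials of the children add up to at most

$$\Psi-\min(l,r)-(s-l-r)=\Psi-(s-\max(l,r)).$$

If $p$ is the $i$-th lightest edge of $S$, then $s-\max(l,r)\ge\min(i,s+1-i)$, which has expectation at least $s/4$. At the root, $\Psi\le m+\Gamma^*/\ln2$. The expected sum of $s$ over all calls is thus at most $4(m+\Gamma^*/\ln2)$. Queries and time are linear in $m$ plus this sum. $\square$

## 4 Lower Bounds

**Model.** A *query algorithm* receives the edges as a list with positions $1,\dots,m$. It may compare the weights at two positions. It may also ask any yes/no question whose answer depends only on the unweighted graph and on which edge is at which position. It may be randomized, and it may be designed for the particular weighted graph $G$. However, it must be correct with probability one for every list order and every assignment of distinct weights to that graph.

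Its *cost* on $G$ is the expected number of comparisons and questions when the list order is uniformly random. The three algorithms above are query algorithms, and the bounds we proved for them hold for every list order.

**THEOREM 4.1.** *Let $G$ be a connected graph with distinct weights.*

*(a) Every query algorithm that outputs the MST edges in increasing order has cost at least $(\Gamma-2m)/\ln2$ on $G$.*

*(b) Every query algorithm that outputs the MST edges in any order has cost at least $(\Gamma^*/2-2m)/\ln2$ on $G$.*

*Proof.* Fix the random bits, so that the algorithm is a correct binary decision tree. A list order is a bijection $\sigma$ from positions to edges. Fix a leaf, and let $\Sigma\neq\emptyset$ be the set of list orders of $G$ that reach it. Let $A$ be the set of positions output at this leaf, and let $B$ be the remaining positions. Let $\prec$ be the partial order on positions generated by the comparisons on the way to the leaf.

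We use the following fact.

> $(\ast)$ If $\sigma\in\Sigma$, $t\in A$, $i\in B$, and $\sigma(t)$ lies on the tree path of $\sigma(i)$, then $t\prec i$.

Otherwise some linear extension of $\prec$ places $i$ before $t$. Keep the graph and the list order, and assign new weights according to this extension. All answers stay the same, so the algorithm outputs the same tree. But exchanging $\sigma(t)$ for $\sigma(i)$ makes that tree lighter, a contradiction.

*Counting by non-tree edges.* Fix the restriction of $\sigma\in\Sigma$ to $A$. This determines, for every $i\in B$, the rank

$$x_i=\max\{\sigma(t):t\in A,\ t\prec i\}.$$

By $(\ast)$ the maximum exists and $\rho(\sigma(i))\le x_i<\sigma(i)$. Thus $x_i\in J_{\sigma(i)}$. Put $\nu=\sum_{i\in B}\delta_{x_i}$. A non-tree edge $e$ then has at most $\nu(J_e)$ possible positions. By Lemma 2.1, the number of members of $\Sigma$ with the given restriction is at most

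$$\prod_{e\notin T}\nu(J_e)\le\exp(m)\prod_{e\notin T}|J_e|=m^{m-n+1}\exp(m-\Gamma_N).$$

In case (a), the leaf determines the restriction to $A$. Hence $|\Sigma|\le m^m\exp(m-\Gamma)$. In case (b), there are at most $(n-1)!\le m^{n-1}$ restrictions. Hence $|\Sigma|\le m^m\exp(m-\Gamma_N)$.

*Counting by tree edges.* Now fix the restriction of $\sigma\in\Sigma$ to $B$ instead. There are at most $m^{m-n+1}$ choices. For $t\in A$, put

$$y_t=\min\{\sigma(i):i\in B,\ t\prec i\}$$

whenever this set is nonempty. If $\sigma(t)$ is not a bridge, then it lies on the tree path of its rival. So $(\ast)$ gives $\sigma(t)<y_t\le\rho(\sigma(t))$. With $\nu=\sum_t\delta_{y_t}$, a non-bridge tree edge $e$ has at most $\nu(J_e)$ possible positions. A bridge has at most $m=|J_e|$. Lemma 2.1, applied with lower ends, gives $|\Sigma|\le m^m\exp(m-\Gamma_T)$.

Since $m!\ge m^m\exp(-m)$, every leaf is reached with probability at most $\exp(2m-\Gamma)$ in case (a). In case (b), this probability is at most

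$$\exp(2m-\max(\Gamma_N,\Gamma_T))\le\exp(2m-\Gamma^*/2).$$

The expected depth in a binary tree is at least the entropy, in bits, of the distribution on its leaves. Averaging over the random bits completes the proof. $\square$

**Summary.** Let $\mathrm{OPT}_{\mathrm{sorted}}$ and $\mathrm{OPT}$ be the least costs of a query algorithm on $G$ for the two output formats. Combining Theorem 4.1 with Theorems 3.1–3.3 gives the following.

**COROLLARY 4.1.** *For every connected graph with distinct weights,*

$$\mathrm{OPT}_{\mathrm{sorted}}=\frac\Gamma{\ln2}+\mathcal O\big(m+\sqrt{m\Gamma}\big)\qquad\text{and}\qquad \mathrm{OPT}+m=\Theta(\Gamma^*+m).$$

*Filter-Kruskal has cost at most $(3\ln2)\,\mathrm{OPT}_{\mathrm{sorted}}+\mathcal O(m)$. Multi-Filter-Kruskal attains the first formula. Two-Sided Filter-Kruskal has cost $\mathcal O(\mathrm{OPT}+m)$.*

## 5 Conclusions

Up to a linear term, the expected number of comparisons of *Filter-Kruskal* is a sum over the edges. An edge whose gap is a fraction $\varepsilon$ of all ranks contributes $2\ln(1/\varepsilon)$. Among algorithms confined to comparisons and yes/no questions on a randomly ordered edge list, the same sum determines the cost of producing the sorted tree. Its two-sided analogue does so for the unsorted tree, up to a constant factor.

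The query bounds use only the cycle structure of the graph. They therefore also hold for minimum-weight bases of loopless matroids given by a span oracle, with the rank in place of $n-1$.

Two questions remain open. We do not know whether the term $\sqrt{m\Gamma}$ in Theorem 3.2 is necessary when the only questions allowed are connectivity tests. For unsorted output, we have not determined the leading constant of $\mathrm{OPT}$.
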